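\documentclass[12pt]{article}
\usepackage[letterpaper, portrait, margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{Recovering Deep ReLU Networks\\ with One Linear System per Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\nin}{n_\text{in}}
\newcommand{\nout}{n_\text{out}}
\newcommand{\xx}{{\bf x}}
\newcommand{\pp}{{\bf p}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Rolnick and K\"ording states that a generic deep ReLU network can be recovered from the boundaries at which its neurons switch on and off, provided that the boundaries of connected neurons intersect. We give a short, self-contained proof. Each neuron is the solution of a linear system, and the rank of that system is found by testing it on the single function $1+\ReLU(u)$. This one computation yields weights, biases, and signs together, and it applies even when boundaries are disconnected. If only the union of the boundaries is known, recovery remains possible for connected boundaries, but we show by example that it fails in general.
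\end{abstract}

\section{Introduction}
Each neuron of a ReLU network is active on one side of a piecewise linear surface in input space, called its boundary. These surfaces carry a great deal of information. According to the main result of \citet[Theorem 2]{rk}, they generically reveal the architecture and all hidden parameters, as long as each boundary meets every boundary of the preceding layer.

The original argument walks along the boundary of a neuron, carrying a normal vector from one flat piece to the next and tracking several unknown signs. It then settles the signs with a second system of equations. The walk needs a connected piece of boundary that visits the whole preceding layer, which the hypothesis does not supply. The second system is expected, but not proved, to have a unique solution.

In this work, we dispense with both steps. Where the boundary of a neuron $z$ crosses that of a neuron $y$ feeding into it, the shape of the crossing reveals $z$ locally, divided by the weight from $y$ to $z$. This is a linear condition on the parameters of $z$. We show that these conditions have a line of solutions when the signs of the preceding layer are right, and only the zero solution otherwise.

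The paper contains three results:
\begin{itemize}
\item We prove the recovery theorem for all depths and widths, with no assumption that boundaries are connected. The whole proof is in Appendices \ref{app:local} and \ref{app:main}, and it uses no earlier results about networks.
\item We show that the union of the boundaries, and hence the function computed, leaves finitely many candidate networks. It suffices for recovery when the boundaries are connected.
\item We construct an open set of networks for which neither the union nor the function suffices.
\end{itemize}
The last two results explain how the phrase ``set of boundaries'' in the original statement must be read. The proof of the first does not depend on them.

\section{Related work}
The ideas of ordering neurons by how their boundaries bend, and of reading weights from the bends, are due to \citet{rk}. A similar ordering is used by \citet{pl} for networks of non-increasing width. \citet{glr} apply the recovery theorem to construct networks without hidden symmetries, and \citet{bbm} give different sufficient conditions for identifiability. The closest recent treatment is that of \citet{gm}, who obtain a rigorous criterion for identifiability among generic parameters using weighted polyhedral complexes and a dependency graph. Our proof needs no polyhedral complexes and does not measure the output's change of slope along boundaries. Symmetries arising from the composition of two hidden layers are studied by \citet{ggm}.

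Several of our ingredients are known. Lemma \ref{lem:local} is a form of the generic transversality of boundaries \citep{hr,gl,masden}, and the cube in Appendix \ref{app:union} reflects the cubical structure described by \citet{masden}. Trying all signs in one layer and testing whether a linear system for the next is solvable goes back to \citet{cjm}. Our treatment of the output layer is the usual argument for shallow networks; see \citet{pts}. We reprove what we use. What we add is the system (\ref{eqn:system}), the computation of its rank, and the example of Theorem \ref{thm:example}.

\section{Theoretical framework}
Let $\N:\R^{\nin}\to\R^{\nout}$ be a fully connected ReLU network with $d$ hidden layers and an affine output layer. By a \emph{neuron} we mean a hidden neuron, which we identify with its preactivation, bias included. A neuron in layer 1 is an affine function of the input $\xx$. A neuron in layer $k>1$ is
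$$z(\xx)=b_z+\sum_{y\text{ in layer }k-1}w_{yz}\ReLU(y(\xx)).$$
Two neurons are \emph{connected} if they lie in consecutive layers.

We call $\N$ \emph{generic} if its weights and biases are algebraically independent over $\Q$. In each architecture, the non-generic networks lie in countably many zero sets of nonzero polynomials, so they have measure zero.

\subsection{Isomorphisms of networks}
Three operations leave the set of boundaries unchanged.

\textbf{Permutation.} The neurons of a layer may be reordered.

\textbf{Scaling.} A neuron may be multiplied by $c>0$ and its outgoing weights divided by $c$.

\textbf{Signs in the last hidden layer.} A neuron $z$ in layer $d$ may be replaced by $-z$, since no other neuron depends on it.

The first two operations also preserve the function $\N(\xx)$, while the third generally does not. Thus, in any statement about boundaries alone, scaling must include negative factors in layer $d$. The induction of \citet{rk} likewise leaves these signs open. We will recover them from the output.

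\subsection{Linear regions}
The \emph{boundary} of $z$ is $B_z=\{\xx:z(\xx)=0\}$, and we write $B=\bigcup_zB_z$. A \emph{crossing} is a point lying on exactly two boundaries. A boundary \emph{bends} at one of its points if it agrees with no hyperplane near that point. A \emph{sheet} is a connected component of some $B_z$.

The \emph{Linear Regions Assumption} of \citet{rk} asks that the components of $\R^{\nin}\setminus B$ be the maximal connected open sets on which $\N(\xx)$ is affine. Its only role for us is to ensure that the function determines $B$.

\subsection{Main result}
The following is Theorem 2 of \citet{rk}, with the Linear Regions Assumption removed and the last signs made explicit. It is proven in Appendix \ref{app:main}.

\begin{thm}[Recovery from the boundaries]\label{thm:main}
Let $\N$ be a generic network in which $B_y$ meets $B_z$ for all connected neurons $y,z$. From the unordered set of boundaries $\{B_z\}$, one can recover the number and widths of the hidden layers and all their weights and biases, up to permutation, scaling, and signs in layer $d$. Given also the function $\N(\xx)$, one can recover these signs and the output layer.
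\end{thm}

Here \emph{recover} means that one procedure, told nothing about the architecture, succeeds on every network satisfying the hypotheses. In particular, any two such networks with the same data agree up to the stated operations.

An observer of the output sees only the union $B$. Appendix \ref{app:union} shows how much this reveals.

\begin{thm}[Recovery from the union]\label{thm:union}
Let $\N$ be as in Theorem \ref{thm:main}. Then $B$ determines the sheets, and so leaves finitely many possibilities for $\{B_z\}$.

Suppose further that every $B_z$ is connected, or merely that there exist sheets $C_z\subseteq B_z$ such that $C_y$ meets $C_z$ for all connected $y,z$. Then Theorem \ref{thm:main} holds with $B$ in place of $\{B_z\}$. Under the Linear Regions Assumption, the entire network can then be recovered from $\N(\xx)$ alone, up to permutation and scaling.
\end{thm}

Some further hypothesis is unavoidable here, as we prove in Appendix \ref{app:example}.

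\begin{thm}[The union does not always suffice]\label{thm:example}
In the architecture with widths $2,8,5,4,1$, there are a nonempty open set of networks and a smooth involution $\N\mapsto\tilde\N$ of that set with the following property. If $\N$ is generic, then both networks satisfy the hypotheses of Theorem \ref{thm:main} and the Linear Regions Assumption. They compute the same function and have the same union $B$, but they are not related by permutation, scaling, and signs in the last hidden layer.
\end{thm}

The intuition for Theorem \ref{thm:main} is that a matrix of polynomials has its largest rank at generic values. To show that certain equations determine a generic neuron, it is therefore enough to check their rank for one convenient choice of its parameters. We choose a neuron with a single nonzero weight.

\section{Algorithm}\label{sec:alg}
The procedure below takes the set $\{B_z\}$ as input.

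\subsection{The first layer}
\textbf{Sorting into layers.} Draw an arrow $y\to z$ if $B_z$ bends at some crossing with $B_y$. Place $z$ in layer $k$ if the longest directed path ending at $z$ has $k$ vertices.

\textbf{Reading off hyperplanes.} Each boundary in layer 1 is a hyperplane. Its equation gives the neuron up to a nonzero factor.

\subsection{Additional layers}\label{subsec:layers}
Let $Y$ be layer $k-1$, and suppose that we know a nonzero multiple $\hat y$ of each $y\in Y$. Let $z$ lie in layer $k$.

\textbf{Reading off crossings.} For each $y\in Y$, pick a crossing $\pp_y$ of $B_y$ and $B_z$. Near $\pp_y$, find the function $f_y$ that vanishes on $B_z$ and has the form $(\text{affine})+\ReLU(\hat y)$.

\textbf{Solving for the neuron.} Consider the following homogeneous linear system in unknowns $\beta$ and $(\omega_v)_{v\in Y}$:
\begin{equation}\label{eqn:system}
\beta+\sum_{v\in Y}\omega_v\ReLU(\hat v(\xx))=\omega_yf_y(\xx)\qquad\text{for all }y\in Y\text{ and all }\xx\text{ near }\pp_y.
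\end{equation}
Change the signs of the $\hat y$ until it has a nonzero solution. These signs are the correct ones for layer $k-1$, and the solution gives the bias and weights of $z$ up to a nonzero factor.

\subsection{The output layer}
If $\N(\xx)$ is available, change the signs of the $\hat z$ in layer $d$ until $\N(\xx)$ is an affine function of the values $\ReLU(\hat z(\xx))$. That affine function is the output layer.

\section{Discussion}
\subsection{Correctness and complexity}
Once the layers are sorted, the procedure inspects one crossing per weight, and it needs no path between these crossings. It uses exact knowledge of the boundaries, and its search over signs is exponential in the width. We make no claim about locating boundaries with a bounded number of queries, which is the purpose of the sampling algorithm of \citet{rk}.

\subsection{Assumptions}
The ``set of boundaries'' in the original theorem might mean either $\{B_z\}$ or its union. Theorem \ref{thm:main} proves the first reading in full. Theorem \ref{thm:example} refutes the second: a smooth involution preserves sets of measure zero, so no choice of exceptional set removes the ambiguity. For the same reason, recovery from queries, as asserted in the first paragraph of Theorem 3 of \citet{rk}, requires an additional hypothesis.

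Those authors set disconnected boundaries aside when describing their algorithm, and Theorem \ref{thm:union} covers that setting. Connectivity hypotheses of this kind are not new. One appears in the second paragraph of their Theorem 3 and, as we recall it, in the criterion of \citet{gm}.

\section{Conclusion}
The recovery of a deep ReLU network from its boundaries rests on two facts: the neurons vanishing at a point are local coordinates, and one linear system has the right rank. For recovery from the output, the only further obstacle is deciding which sheets belong to the same neuron. It would be interesting to characterize the networks for which the output settles this question.

\begin{thebibliography}{99}
\bibitem[Bona-Pellissier et~al.(2023)]{bbm} J.~Bona-Pellissier, F.~Bachoc, and F.~Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. \emph{Machine Learning}, 2023. arXiv:2112.12982.
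\bibitem[Carlini et~al.(2020)]{cjm} N.~Carlini, M.~Jagielski, and I.~Mironov. Cryptanalytic extraction of neural network models. In \emph{CRYPTO}, 2020.
\bibitem[Gegenfurtner et~al.(2026)]{ggm} J.~M. Gegenfurtner, M.~Grillo, and G.~Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
\bibitem[Grigsby and Lindsey(2022)]{gl} J.~E. Grigsby and K.~Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. \emph{SIAM Journal on Applied Algebra and Geometry}, 2022.
\bibitem[Grigsby et~al.(2023)]{glr} J.~E. Grigsby, K.~Lindsey, and D.~Rolnick. Hidden symmetries of ReLU networks. In \emph{ICML}, 2023. arXiv:2306.06179.
\bibitem[Grillo and Mont\'ufar(2026)]{gm} M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
\bibitem[Hanin and Rolnick(2019)]{hr} B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019.
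\bibitem[Kulpa(1997)]{kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104, 1997.
\bibitem[Masden(2022)]{masden} M.~Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
\bibitem[Petzka et~al.(2020)]{pts} H.~Petzka, M.~Trimmel, and C.~Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. In \emph{Northern Lights Deep Learning Workshop}, 2020.
\bibitem[Phuong and Lampert(2020)]{pl} M.~Phuong and C.~H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. In \emph{ICLR}, 2020.
\bibitem[Rolnick and K\"ording(2020)]{rk} D.~Rolnick and K.~P. K\"ording. Reverse-engineering deep ReLU networks. In \emph{ICML}, 2020. arXiv:1910.00744.
\end{thebibliography}

\appendix

\section{Local coordinates}\label{app:local}
Given a point $\pp$, freeze the network by replacing each $\ReLU(y)$ with $y$ if $y(\pp)>0$ and with $0$ otherwise. Each neuron $z$ becomes an affine function $z_\pp$ with $z_\pp(\pp)=z(\pp)$.

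\begin{lem}\label{lem:local}
Let $\N$ be generic, and let $Z$ be the set of neurons vanishing at $\pp$. Near $\pp$, every neuron $z$ satisfies
\begin{equation}\label{eqn:local}
z=z_\pp+\sum_{y\in Z\text{ in an earlier layer than }z}a_{yz}\ReLU(y)
\end{equation}
for constants $a_{yz}$, with $a_{yz}=w_{yz}$ when $y,z$ are connected. The gradients $\nabla z_\pp$ for $z\in Z$ are linearly independent, and the neurons in $Z$ form part of a continuous coordinate system near $\pp$.
\end{lem}

\begin{proof}
Neurons outside $Z$ keep their signs near $\pp$, so (\ref{eqn:local}) follows by induction on the layer.

The gradients have entries in the field generated by the weights. If they are dependent, there is thus a nontrivial relation $\sum_{z\in Z}\lambda_z\nabla z_\pp=0$ over that field. The function $\sum\lambda_zz_\pp$ is constant and vanishes at $\pp$, so $\sum\lambda_zz_\pp(0)=0$. Take a deepest $z$ with $\lambda_z\ne0$. Its bias enters this equation only through the term $\lambda_zb_z$. Hence $b_z$ is a rational function of the other parameters, contradicting genericity.

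We may therefore complete $(z_\pp)_{z\in Z}$ to an affine coordinate system. By (\ref{eqn:local}), passing from $(z_\pp)_{z\in Z}$ to $(z)_{z\in Z}$ is a continuous triangular substitution, with continuous inverse $z_\pp=z-\sum a_{yz}\ReLU(y)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By Lemma \ref{lem:local}, the boundaries through any point are coordinate hyperplanes in a suitable chart. So any two boundaries that meet have a crossing, and every boundary contains a point lying on no other. (No boundary is empty: those of layer 1 are hyperplanes, and the rest are nonempty by hypothesis.) We now justify the steps of \S\ref{sec:alg}.

\textbf{Layers.} Let $\pp$ be a crossing of $B_y$ and $B_z$, with $y$ no deeper than $z$. Near $\pp$, equation (\ref{eqn:local}) reads
$$y=y_\pp,\qquad z=z_\pp+a\ReLU(y),$$
where $y_\pp$ and $z_\pp$ have independent gradients. Thus $B_y$ does not bend at $\pp$, and $B_z$ bends exactly when $a\ne0$. We have $a=0$ if $y,z$ share a layer, and $a=w_{yz}\ne0$ if they are connected. Hence every arrow points to a strictly deeper layer, and every connected pair has an arrow. It follows that longest paths give the layers. Each neuron of layer 1 is determined up to a factor by its hyperplane.

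\textbf{Crossings.} In the notation of \S\ref{subsec:layers}, write $b=b_z$ and $w_y=w_{yz}$. Multiplying $\hat y$ by a positive constant multiplies $f_y$ by the same constant, and so only rescales the unknown $\omega_y$. We may therefore assume $\hat y=s_yy$ with $s_y=\pm1$. Near $\pp_y$, the neuron $y$ is affine, and
\begin{equation}\label{eqn:flip}
\ReLU(y)-\ReLU(-y)=y.
\end{equation}
So $z/w_y$ has the form required of $f_y$, for either sign. Two functions of that form that vanish on $B_z$ differ by an affine function vanishing on a bent surface, and are therefore equal. Hence $f_y=z/w_y$, and (\ref{eqn:system}) is equivalent to
\begin{equation}\label{eqn:cleared}
w_y\Bigl(\beta+\sum_{v\in Y}\omega_v\ReLU(s_vv(\xx))\Bigr)=\omega_y\Bigl(b+\sum_{v\in Y}w_v\ReLU(v(\xx))\Bigr)\qquad(y\in Y,\ \xx\text{ near }\pp_y).
\end{equation}

\textbf{Rank.} We claim that the solutions $(\beta,\omega)$ are the multiples of $(b,w)$ if every $s_v$ is $1$, and that only zero is a solution otherwise.

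Fix $u\in Y$, with $s_u=-1$ if possible. Keep just $|Y|+1$ of the equations. For each $y\neq u$, use one rational point near $\pp_y$. For $y=u$, use two rational points near $\pp_u$ at which $u$ takes different values.

At rational points, the numbers $\ReLU(\pm v(\xx))$ lie in the field $K$ generated by the parameters of layers $1,\ldots,k-1$. Every minor of our system is thus a polynomial in $(b,w)$ over $K$. The true values of $(b,w)$ are algebraically independent over $K$, so a minor that vanishes there vanishes identically. Consequently, with the points held fixed, substituting other values for $(b,w)$ cannot lower the dimension of the solution space.

Substitute $b=w_u=1$, and $w_y=0$ for $y\ne u$. The equation for $y\ne u$ becomes $0=\omega_y(1+\ReLU(u(\xx)))$, so $\omega_y=0$. By (\ref{eqn:flip}), the two remaining equations become
$$\beta=\omega_u\quad\text{if }s_u=1,\qquad\qquad\beta=\omega_u(1+u(\xx))\quad\text{if }s_u=-1.$$
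The solution space has dimension one in the first case. It has dimension zero in the second, because $u(\xx)$ takes two values. In the first case all signs are $1$, so the true $(b,w)$ solves every equation in (\ref{eqn:cleared}). This proves the claim, and induction on $k$ recovers all hidden layers, up to signs in layer $d$.

\textbf{Output.} Let $b+\sum_zw_z\ReLU(z)$ be a coordinate of $\N(\xx)$, with $z$ ranging over layer $d$. Suppose that it equals $\beta+\sum_z\omega_z\ReLU(s_zz)$, with $s_z=\pm1$. Near a point lying on $B_z$ alone, only the terms indexed by $z$ can fail to be affine, so $\omega_z=w_z$. By (\ref{eqn:flip}), the function $\sum_{s_z=-1}w_zz$ is then the constant $\beta-b$.

Suppose that some $s_u=-1$. Taking gradients at a point $\pp$ lying on $B_u$ alone gives $\sum_{s_z=-1}w_z\nabla z_\pp=0$, with $\nabla u_\pp\ne0$. This is a nontrivial linear relation among output weights over the field of the hidden parameters, contradicting genericity. So all signs are $1$ and $\beta=b$. \qed

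\section{Proof of Theorem \ref{thm:union}}\label{app:union}
\textbf{Finding the sheets.} Let $Z$ be the set of neurons vanishing at $\pp$, and let $U$ be a sufficiently small ball centered at $\pp$. The formulas (\ref{eqn:local}) extend the chart of Lemma \ref{lem:local} to a homeomorphism of $\R^{\nin}$ that is positively homogeneous about $\pp$. Each sign vector in $\{\pm1\}^Z$ thus defines a connected open cone, and these cones cut out the components of $U\setminus B$.

Call two components adjacent if some point of $U$ lies in their closures and in the closure of no other component. This happens exactly when their sign vectors differ in one place, so the adjacency graph is a cube. The graph determines its classes of parallel edges, since parallelism is generated by the relation of being opposite in a 4-cycle. Each $B_z\cap U$ with $z\in Z$ is the union of the common walls belonging to one class. Thus $B$ determines the individual boundaries near every point.

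Now suppose that a second generic network has the same union $B$. Near each $\pp\in B_z$, exactly one of its boundaries coincides with $B_z$. This boundary is locally constant in $\pp$, hence constant on each sheet. So every sheet of either network lies in a sheet of the other that agrees with it locally, and the sheets are the same. There are finitely many of them, since each $B_z$ is a finite union of polyhedra, and hence finitely many ways to group them into boundaries.

\textbf{Using the sheets.} If every $B_z$ is connected, then Theorem \ref{thm:main} applies directly. Under the weaker hypothesis, draw the arrows of \S\ref{sec:alg} between sheets. Arrows still point to deeper layers, and every $C_z$ lies on a path with $d$ vertices. Keep only the sheets lying on longest paths; the position of such a sheet on its path is its layer.

The retained sheets of layer 1 are the first-layer hyperplanes. Once layer $k-1$ is known up to factors, so are its boundaries. Apply \S\ref{subsec:layers} to every retained sheet of layer $k$ that meets all of them. Each such sheet yields its neuron up to a factor, and every neuron $z$ of layer $k$ is obtained, from $C_z$. Distinct neurons have distinct boundaries, so deleting proportional repeats leaves exactly layer $k$. The output layer is treated as before. \qed

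\section{Proof of Theorem \ref{thm:example}}\label{app:example}
We build two neurons $z,u$ that are active only within two distant squares, and then exchange their roles in one square.

\textbf{A base network.} Let layer 1 consist of the eight neurons
$$h_i^\pm=\pm x_i-10,\qquad q_i^\pm=\pm(2x_i-x_{3-i})-14\qquad(i=1,2).$$
Put $H^\pm=\sum_i\ReLU(h_i^\pm)$, $S=H^++H^-$, $D=H^+-H^-$, and $Q=\sum_{i,\pm}\ReLU(q_i^\pm)$. Layer 2 consists of
$$z=u=S-4Q-1,\qquad g^\pm=1\pm2D,\qquad e=S-20.$$
With $G^\pm=\ReLU(g^\pm)$ and $E=\ReLU(e)$, layer 3 consists of
$$r^\pm=G^\pm+2E-7,\qquad t^\pm=13-G^\pm-5G^\mp-E.$$
The output layer is arbitrary. Negating $\xx$ exchanges the superscripts $\pm$, and swapping $x_1,x_2$ preserves layers 2 and 3. Let $U^+$ be the open square $(6,18)^2$, and let $U^-=-U^+$.

We verify three properties for all networks near this one. Note that changing the parameters by $\epsilon$ changes each neuron by $O(\epsilon)(1+\|\xx\|)$. A strict inequality on a closed set therefore persists if the set is bounded, or if the margin grows linearly in $\|\xx\|$.

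\textbf{(a) Separation.} \emph{Both $z$ and $u$ are negative outside $U^+\cup U^-$. On $U^\pm$, the first-layer neurons marked $\mp$ are negative, and so are $r^\mp,t^\mp$ wherever $\max(z,u)\ge0$.}

For the first statement, assume by symmetry that $x_1\ge|x_2|$. If $x_1\le10$, then $z\le-1$. Otherwise
$$z\le2(x_1-10)-4q_1^+-1=35-6x_1+4x_2\le35-2x_1.$$
So $z$ decreases linearly at infinity, and $z\ge0$ forces $6<x_2\le x_1<18$. On the closure of $U^+$, we have $h_i^-\le-16$ and $q_i^-\le-8$. If also $z\geq0$, then $1\le D=S\le16$, giving $r^-=-7$ and $t^-\le-2$. Thus $\min(\max(z,u),\max(r^-,t^-))<0$ on the closed square. All these strict inequalities persist.

\textbf{(b) Activity.} \emph{At every input, layers 2 and 3 each contain a positive neuron.}

We have $\max(g^+,g^-,e)\ge\max(1,S-20)$. Where $\pm D\ge0$, we have $r^\pm+t^\pm=6-5G^\mp+E\ge1+E$. Both bounds are positive and grow linearly.

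For generic networks, (b) implies the Linear Regions Assumption. Indeed, on a component of $\R^2\setminus B$, the constant term of the output is a polynomial in the parameters. By (b), this polynomial involves the bias of a neuron exactly when that neuron is active. Different activation patterns therefore give different affine functions. By Lemma \ref{lem:local}, every neighborhood of a point of $B$ meets regions with different patterns.

\textbf{(c) Intersections.} \emph{The boundaries of connected neurons meet.}

We use the Poincar\'e--Miranda theorem \citep{kulpa}: two continuous functions on a rectangle have a common zero if the first is positive on one side and negative on the opposite side, and the second is likewise on the other two sides. It suffices to find a segment of the earlier neuron's boundary, near which that neuron is affine and nonconstant, and at whose ends the later neuron has opposite signs. A thin rectangle around the segment then works for all nearby networks.

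Each first-layer line contains one of the points $\pm(12,10)$, $\pm(10,12)$. At these points $z=u=1$ and $e=-18$, while far along the line these signs are reversed. Each line has direction $(1,0)$, $(0,1)$, $(1,2)$, or $(2,1)$, and $|D-x_1-x_2|\le20$. So $g^+$ and $g^-$ also change sign along it.

For layer 3, it suffices by symmetry to treat $r^+$ and $t^+$. On the quadrant $x_1>10$, $x_2<-10$, the pair $(S,D)$ is an affine coordinate system with range $|D|<S$. The first three rows of the following table lie in this quadrant.
$$
\begin{array}{l|l|c|c}
\text{boundary}&\text{segment}&r^+&t^+\\\hline
B_{g^+}&D=-\tfrac12,\quad 20\le S\le40&2E-7&3-E\\
B_{g^-}&D=\tfrac12,\quad 20\le S\le40&2E-5&11-E\\
B_e&S=20,\quad 2\le D\le9&2D-6&12-2D\\
B_z=B_u&\text{from }(12.25,\,10.15)\text{ to }(15,14)&2D-6&12-2D
\end{array}
$$
In the first two rows, $E$ runs from $0$ to $20$. Near the last segment, the active first-layer neurons are $h_1^+,h_2^+,q_1^+$, so $z=35-7x_1+5x_2$; along it, $D$ runs from $2.4$ to $9$. In every row, both $r^+$ and $t^+$ change sign.

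\textbf{The exchange.} For $\N$ near the base network, let $\rho=b_z/b_u>0$. Define $\tilde\N$ by
$$\tilde w_{yz}=\rho\,w_{yu},\qquad\tilde w_{yu}=w_{yz}/\rho,\qquad\tilde w_{zj}=w_{uj}/\rho,\qquad\tilde w_{uj}=\rho\,w_{zj}$$
for $y\in\{h_1^-,h_2^-,q_1^-,q_2^-\}$ and $j\in\{r^-,t^-\}$, leaving all other parameters unchanged. This is a rational involution over $\Q$, so it preserves genericity. It fixes the base network, and so preserves an open neighborhood on which (a)--(c) hold.

We compare outputs using (a).
\begin{itemize}
\item Outside the two squares, $z$ and $u$ are inactive in both networks, so the changes have no effect.
\item On $U^+$, layer 2 is unchanged, and hence so are $r^+,t^+$. The neurons $r^-,t^-$ are unchanged where $z,u<0$, and are negative in both networks elsewhere.
\item On $U^-$, we have $\tilde z=\rho u$ and $\tilde u=z/\rho$, so $r^-,t^-$ are unchanged. The neurons $r^+,t^+$ are unchanged where $z,u<0$, and are negative in both networks elsewhere.
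\end{itemize}
Thus the two networks compute the same function. When they are generic, the Linear Regions Assumption gives them the same union $B$.

Finally, $B_{\tilde z}$ consists of $B_z\cap U^+$ and $B_u\cap U^-$. Both pieces are nonempty, since $z,u$ are positive at $\pm(12,10)$ and negative on the edges of the squares. By Lemma \ref{lem:local}, each piece contains a point lying on no other boundary of $\N$. So $B_{\tilde z}$ is not the boundary of any neuron of $\N$. Permutation, scaling, and signs in the last hidden layer preserve the set of boundaries, and therefore cannot carry $\N$ to $\tilde\N$. \qed

\end{document}
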